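\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}
\newcommand{\Corr}{{\rm Corr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\sR{{\mathsf R}} \def\sM{{\mathsf M}} \def\sT{{\mathsf T}}
\def\SQ{{\sf SQ}} \def\LDP{{\sf LDP}}
\def\cE{{\mathcal E}} \def\cL{{\mathcal L}} \def\cG{{\mathcal G}}
\def\cV{{\mathcal V}} \def\cW{{\mathcal W}}
\def\bw{{\boldsymbol w}} \def\bz{{\boldsymbol z}} \def\bx{{\boldsymbol x}}
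\def\by{{\boldsymbol y}} \def\bu{{\boldsymbol u}} \def\bv{{\boldsymbol v}}
\def\bg{{\boldsymbol g}} \def\bA{{\boldsymbol A}} \def\bB{{\boldsymbol B}}
\def\bM{{\boldsymbol M}} \def\bN{{\boldsymbol N}} \def\bO{{\boldsymbol O}}
\def\bU{{\boldsymbol U}} \def\bX{{\boldsymbol X}} \def\bK{{\boldsymbol K}}
\def\bI{{\mathbf I}}
\allowdisplaybreaks

\title{The recovery threshold of spherical single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors and within the low-degree framework, how many samples are needed to recover efficiently the hidden direction of a single-index model with spherically symmetric inputs. Joshi, Koubbi, Misiakiewicz and Srebro proved a lower bound for detection that treats each harmonic degree separately. We show that recovery can be polynomially harder, and that its threshold couples degree one with the higher degrees. Our lower bound applies directly to estimation by polynomials, and a polynomial-time algorithm matches it. Neither result needs a regularity condition on the link. We also show that at every degree $\ell\ge3$ the optimal sample size can be reached with a runtime polynomially below the statistical query prediction. This removes the $\sqrt d$ overhead left open at odd degrees. With recent bounds on rectangular matrix multiplication, it also disproves a conjectured sample--runtime trade-off.
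\end{abstract}

\tableofcontents

\section{Introduction}

In a single-index model (SIM), a label depends on an input $\bx\in\R^d$ through one unknown direction $\bw_*\in\S^{d-1}$. These models are a standard test case for the gap between statistical and computational feasibility. For Gaussian inputs and a fixed link the picture is well understood. Efficient recovery of $\bw_*$ takes about $d^{\max(1,k/2)}$ samples, where $k$ is the generative exponent of the link \cite{DPLB24}.

Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} extended this theory to all rotation-invariant inputs and to links that vary with $d$. Let $\lambda_\ell\in[0,1]$ be the energy of the likelihood ratio on spherical harmonics of degree $\ell$. Their main theorem gives a low-degree polynomial ($\LDP$) bound on the sample size $m$, and a statistical query ($\SQ$) bound that they interpret as a bound on the runtime $\sT$:
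\begin{equation}\label{eq:old}
m\gtrsim \sM_\star\asymp\inf_{\ell\ge1}\frac{d^{\ell/2}}{\lambda_\ell},\qquad\qquad
\sT\gtrsim\inf_{\ell\ge1}\frac{d^{\ell}}{\lambda_\ell}.
\end{equation}
Both bounds concern detection. Under a boundedness condition on the link, their estimators use $d^{\ell/2}/\lambda_\ell$ samples at each degree $\ell\ge2$.

Two gaps remain, in that paper and in its extension to multi-index models by Latourelle-Vigeant and Misiakiewicz \cite{LM26}. When $\ell=1$ attains the first infimum in \eqref{eq:old}, the upper and lower bounds on $m$ can differ by a factor $\sqrt d$. When $\ell\ge3$ is odd, the sample-optimal estimator exceeds the second bound by a factor $\sqrt d$. This raises two questions:
\begin{quote}
\emph{How many samples does efficient recovery require for an arbitrary spherical SIM? And is $d^\ell/\lambda_\ell$ the true cost of using degree $\ell$?}
\end{quote}
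We answer the first with an explicit formula, and the second in the negative.

\subsection{Summary of main results}

\paragraph*{The recovery threshold.} Up to polylogarithmic factors, the sample complexity of recovery is
\begin{equation}\label{eq:closed}
\sR_\star=\min\left\{\frac d{\lambda_1},\quad \inf_{\ell\ge2}\frac{d^{\ell/2}}{\lambda_\ell},\quad
\inf_{\ell\ge3}\frac{d}{(\lambda_1^{\ell-2}\lambda_\ell)^{1/(\ell-1)}}\right\}.
\end{equation}
Below $\sR_\star$, no low-degree polynomial of the data has non-vanishing correlation with any function of $\bw_*$ (Theorem~\ref{thm:lower}). Above $\sR_\star$, a polynomial-time algorithm recovers $\bw_*$ (Theorem~\ref{thm:upper}). The only hypothesis is that $\sR_\star$ is polynomial in $d$.

We always have $\sR_\star\ge\max(d,\sM_\star)$, which was the best previous lower bound. The ratio of the two can be as large as $d^{1/2-\eps}$. Each term in the last infimum involves two degrees, so recovery, unlike detection, does not split into one problem per harmonic subspace.

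\paragraph*{Runtime below the $\SQ$ prediction.} For each $\ell\ge3$ we give an unfolding estimator that uses the optimal number $d^{\ell/2}/\lambda_\ell$ of samples and runs in time $d^{\omega_\ell+\eps}/\lambda_\ell$, where
\[
\omega_\ell\le\min\Big\{\ell-\frac13,\ \frac{25}{32}\ell+\frac34\Big\}
\]
(Theorem~\ref{thm:fast} and Proposition~\ref{prop:omega}). Under the boundedness condition of \cite{JKMS25}, the sample size has no logarithmic factor. The saving comes from fast matrix multiplication. The $\SQ$ theorem of \cite{JKMS25} is unaffected, but it does not bound the number of arithmetic operations.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{JKMS25,LM26} & This paper\\ \hline
Samples, general link & gap of up to $\sqrt d$, for regular links & $\widetilde\Theta(\sR_\star)$\\
Samples, $\lambda_1\asymp d^{-1/2}\gtrsim\lambda_2$, $\lambda_3\asymp1$ & between $d$ and $d^{3/2}$ & $\widetilde\Theta(d^{5/4})$\\ \hline
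Runtime, $\ell=3$ & $d^{7/2}/\lambda_3$ & $d^{8/3}/\lambda_3$\\
Runtime, $\ell=4$ & $d^{4}/\lambda_4$ & $d^{25/8}/\lambda_4$\\
Runtime, $\ell\ge5$ & $d^{\ell}/\lambda_\ell$ (even), $d^{\ell+1/2}/\lambda_\ell$ (odd) & $d^{25\ell/32+3/4}/\lambda_\ell$\\ \hline
\end{tabular}
\caption{Comparison with earlier bounds. Runtimes are those of sample-optimal estimators and omit factors $d^{\eps}$.}
\end{table}

Section~\ref{sec:setting} sets up the model. Section~\ref{sec:main} states the results and describes the estimators, and Section~\ref{sec:examples} applies them to three families of models. The proofs are in the appendices.

\subsection{Related work}

The closest works are \cite{JKMS25,LM26}. Both observe that detection and recovery can differ at $\ell=1$, and \cite{LM26} asks whether the $\sqrt d$ overhead at odd degrees can be removed. Tensor unfolding, and tensor power iteration from a weakly informative start, go back to Montanari and Richard \cite{MR14}. For SIMs, a linear estimate followed by power steps was used in \cite{DPLB24,JKMS25}, starting from overlap $d^{-1/4}$. Our estimator for the last term of \eqref{eq:closed} is that procedure with an optimized starting overlap and a different treatment of the labels. The main new ingredient is the lower bound showing that it is optimal. Our product of two independent unfoldings plays the role of the diagonal deletion in \cite{JKMS25,DLB25}.

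Low-degree lower bounds for estimation were introduced by Schramm and Wein \cite{SW22}, from whom we take the idea of bounding the norm of a polynomial from below by its coefficients averaged over the signal. Sharper methods for Gaussian, graph and mixture models appear in \cite{SW25,FS26,FJSW26,CV26}. Li \cite{Li26} derives recovery bounds conditionally on a low-degree conjecture for testing. Tsirkas, Wang and Zadik \cite{TWZ26} show that monotonicity of the annealed Franz--Parisi potential characterizes low-degree estimation in Gaussian additive models with nonnegative cumulants. Proposition~\ref{prop:criterion} below is a criterion of this type. In our setting the noise is neither additive nor independent of the signal, and it may be arbitrarily close to degenerate. The proof iterates an integration by parts in the signal, in the spirit of the cumulant formula of Nourdin and Peccati \cite{NP10}. See \cite{LZ26} for other links between cumulants and Poincar\'e inequalities.

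Valiant \cite{Val15} used fast matrix multiplication to learn sparse parities faster than $\SQ$ bounds suggest. Reducing polynomial evaluation to a matrix product by splitting monomials in two is also classical \cite{BK78}. Our numerical exponents use the rectangular bounds of Uzna\'nski \cite{Uzn26} (see also \cite{ABZ26}), which extend the bound $\omega\le9/4$ of \cite{Ope26}. The strict inequality $\omega_\ell<\ell$ needs only \cite{CW90}.

\section{Setting and definitions}\label{sec:setting}

Let $\tau_d$ be the uniform law on $\S^{d-1}$ and $\tau_{d,1}$ the law of one coordinate. We use the model of \cite{JKMS25}. The norm of a rotation-invariant input is independent of its direction $\bz$, so we count the norm as part of the label, as in \cite{LM26}.

\begin{definition}[Spherical SIM]
A link is a law $\nu_d$ of a pair $(Y,Z)\in\mathcal Y\times[-1,1]$ with $Z\sim\tau_{d,1}$, which has a square-integrable density with respect to the product of its marginals. Given $\bw_*$, the samples $(y_i,\bz_i)_{i\le m}$ are i.i.d., with $\bz_i\sim\tau_d$ and $y_i|\bz_i\sim\nu_d(\cdot\,|\,Z=\ip{\bw_*}{\bz_i})$.
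\end{definition}

None of our bounds depends on the norm of this density. Note that the law of $y_i$ does not depend on $\bw_*$.

\paragraph*{Harmonic coefficients.} Let $V_{d,\ell}$ be the space of spherical harmonics of degree $\ell$, with dimension $n_{d,\ell}$. Let $Q_\ell$ be the Gegenbauer polynomials, orthonormal in $L^2(\tau_{d,1})$. Set
\[
\xi_\ell(Y)=\E[Q_\ell(Z)\,|\,Y],\qquad \lambda_\ell=\|\xi_\ell\|_{L^2}^2\le1,\qquad
\sM_\star=\inf_{\ell\ge1}\frac{\sqrt{n_{d,\ell}}}{\lambda_\ell},
\]
with the convention $1/0=\infty$. Given $\bw_*$ and $y$, the density of $\bz$ with respect to $\tau_d$ is $1+\sum_{\ell\ge1}\xi_\ell(y)Q_\ell(\ip{\bw_*}{\bz})$.

\paragraph*{Low-degree estimation.} For lower bounds we draw $\bw_*\sim\tau_d$. A statistic $f$ has \emph{degree at most $D$} if, for each value of $\by=(y_1,\dots,y_m)$, it is a polynomial of total degree at most $D$ in $(\bz_1,\dots,\bz_m)$. Its dependence on $\by$ is unrestricted. Define
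\[
\Corr_{\le D}=\sup\Big\{\E[f\cdot g(\bw_*)]\;:\;\deg f\le D,\ \E f^2\le1,\ \E g=0,\ \E g^2\le1\Big\},
\]
where all expectations are under the planted model. Let $\bg$ be any vector-valued target, such as $\bw_*$ or $\bw_*\bw_*^\top$. Applying the definition to each coordinate shows that every degree-$D$ estimator of $\bg$ has mean squared error at least $(1-\Corr_{\le D}^2)\,\E\|\bg-\E\bg\|^2$.

\paragraph*{Algorithms.} As in \cite{JKMS25}, the link is known and runtime counts operations on real numbers. Evaluating a fixed function of a label, or drawing a random number, costs one operation. An algorithm \emph{$\delta$-recovers} $\bw_*$ if, for every $\bw_*$, it outputs a unit vector $\hat\bw$ with $|\ip{\hat\bw}{\bw_*}|\ge1-\delta$ with probability at least $1-\delta$.

\section{Recovery in spherical single-index models}\label{sec:main}

Define
\begin{equation}\label{eq:var}
\sR_\star=\max_{d^{-1/2}\le q\le1}\ \inf_{\ell\ge1}\ \frac{d\,q^{2-\ell}}{\lambda_\ell}.
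\end{equation}
The maximum is attained, by upper semicontinuity. Informally, $dq^{2-\ell}/\lambda_\ell$ samples let degree $\ell$ carry the squared overlap past the level $q$. An algorithm may use the best degree at each level, but it has to pass every level. The detection bound sees only $q=d^{-1/2}$, and the trivial bound $m\gtrsim d$ comes from $q=1$.

\begin{proposition}\label{prop:closed}
The expressions \eqref{eq:closed} and \eqref{eq:var} are equal, and $\sR_\star\ge\max(d,\sM_\star)$.
\end{proposition}

\begin{assumption}\label{ass:poly}
For some fixed integer $p\ge2$, we have $\sR_\star\le d^{p/2}$.
\end{assumption}

Up to the value of $p$, this is Assumption~1 of \cite{JKMS25}. Appendix~\ref{app:details} checks this and proves Proposition~\ref{prop:closed}.

\begin{theorem}[Lower bound for recovery]\label{thm:lower}
There is a constant $C_p$ such that the following holds under Assumption~\ref{ass:poly}. If $d\ge C_p$, $1\le D\le d^{1/9}$ and
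\[
m\le\frac{\sR_\star}{C_p\,(D\log d)^{p+2}},
\]
then
\[
\Corr_{\le D}^2\le\min\left\{\frac1{\log d},\ C_pD\left(\frac{m\lambda_1}d+\sqrt{\frac{\log d}{d}}\right)\right\}.
\]
\end{theorem}

Thus polylogarithmic degree fails when $m\le\sR_\star/{\rm polylog}(d)$, and degree $d^{\Omega(\eps)}$ fails when $m\le\sR_\star d^{-\eps}$. The theorem follows from a criterion that holds for every link.

\begin{proposition}[Criterion at one overlap level]\label{prop:criterion}
Let $d\ge8$, $D\ge1$ and $L=\log(md)$. Suppose that
\begin{equation}\label{eq:criterion}
12D\sqrt{\frac Ld}\le q\le\frac{10^{-5}}{D^3L}
\qquad\text{and}\qquad
m\sum_{\ell\ge1}\ell\lambda_\ell q^\ell\le\frac{dq^2}{256D}.
\end{equation}
Then $\Corr_{\le D}^2\le3q$.
\end{proposition}

Both are proved in Appendix~\ref{app:lower}. The difficulty is that detection may be easy in this regime, so the planted law cannot be replaced by the null law. Instead we expand $f$ around the conditional means of the harmonics given $\bw_*$. The gradient in $\bw_*$ of each coefficient is a combination of the coefficients of the next order. A weighted Poincar\'e inequality then shows that the coefficients are nearly constant in $\bw_*$. Each term of the expansion involves at most $D$ samples, and on so few samples the planted and null laws can be compared.

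\begin{remark}
The term $m\lambda_1/d$ in Theorem~\ref{thm:lower} is necessary. For $f=\sqrt d\sum_i\xi_1(y_i)z_{i,1}$ and $g=\sqrt d\,w_{*,1}$ we have $\E[fg]=m\lambda_1/\sqrt d$ and $\E f^2\le m\lambda_1+m^2\lambda_1^2/d$. Hence $\Corr_{\le1}^2\ge m\lambda_1/(d+m\lambda_1)$.
\end{remark}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For $\delta\in(0,1)$ there is a constant $C=C(p,\delta)$ such that the following holds under Assumption~\ref{ass:poly}. If $d\ge C$, an algorithm with runtime $d^{O(p)}$ $\delta$-recovers $\bw_*$ from
\[
m\le C\,\sR_\star(\log d)^{2p+1}
\]
samples.
\end{theorem}

The proof is in Appendix~\ref{app:upper} and combines the two estimators below. To work at degree $\ell$, each of them fixes a set $\cE\subseteq\mathcal Y$ and \emph{retains} only the samples whose label lies in $\cE$.

\begin{remark}\label{rmk:kappa}
Assumption~2 of \cite{JKMS25} asks for a function $\mathcal T$ with $\|\mathcal T\|_{L^2}=1$, $\|\mathcal T\|_\infty\le\kappa_\ell$ and $\E[\mathcal T\xi_\ell]\ge\sqrt{\lambda_\ell}/\kappa_\ell$, and their bounds grow polynomially with $\kappa_\ell$. This assumption implies $\|\xi_\ell\|_{L^1}^2\ge\lambda_\ell/\kappa_\ell^4$. So $\kappa_\ell$ is polynomially large when, for example, all but a polynomially small fraction of the labels are erased. Theorem~\ref{thm:upper} covers such links as well.
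\end{remark}

\paragraph*{Harmonic power iteration.} From a unit vector $\bv$ and $n$ fresh retained samples, one step returns $\bv_+=\hat\bg/\|\hat\bg\|$, where
\begin{equation}\label{eq:power}\tag{$\mathsf{Pow}$}
\hat\bg=\frac1n\sum_{i=1}^n\psi_\bv(\bz_i),\qquad
\psi_\bv(\bz)=Q_\ell'(\ip\bv\bz)\big(\bz-\ip\bv\bz\bv\big)+\ell\,Q_\ell(\ip\bv\bz)\,\bv .
\end{equation}
For $\ell=1$ we have $\psi_\bv(\bz)=\sqrt d\,\bz$. No starting point is then needed, and one step attains the first term of \eqref{eq:closed}. For the last term, we use degree one to reach squared overlap about $(\lambda_1/\lambda_\ell)^{1/(\ell-1)}$, and then switch to degree $\ell$.

\paragraph*{Block tensor unfolding.} Let $\ell\ge2$, $a=\lfloor\ell/2\rfloor$ and $b=\lceil\ell/2\rceil$. After a random change of basis, take $\ell$ disjoint blocks $\bz^{(1)},\dots,\bz^{(\ell)}$ of $\lfloor d/\ell\rfloor$ coordinates of $\bz$, and set
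\[
\bX=d^{a/2}\,\bz^{(1)}\otimes\dots\otimes\bz^{(a)},\qquad
\bX'=d^{b/2}\,\bz^{(a+1)}\otimes\dots\otimes\bz^{(\ell)}.
\]
From two disjoint batches $I_1,I_2$ of $n$ retained samples, define
\begin{equation}\label{eq:unfold}\tag{$\mathsf{Blk}$}
\bA_j=\frac1n\sum_{i\in I_j}\bX_i\bX_i'^{\top},\qquad
\bM=\tfrac12\big(\bA_1\bA_2^\top+\bA_2\bA_1^\top\big).
\end{equation}
The estimator computes the top eigenvector of $\bM$, extracts its first tensor factor, and applies one step of \eqref{eq:power}.

Because the blocks are disjoint, the entries of $\bX\bX'^\top$ are already harmonic, and the trace corrections of the full harmonic tensor are not needed. A product of $\bA_j$ with a vector then reduces to two dense matrix products. Let $\omega(r,s,t)$ be the exponent of multiplying a $d^r\times d^s$ matrix by a $d^s\times d^t$ matrix, and put
\[
\omega_\ell=\omega\Big(\frac\ell2,\ \Big\lfloor\frac{\ell+1}4\Big\rfloor,\ \Big\lceil\frac\ell4\Big\rceil\Big).
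\]

\begin{theorem}[Block tensor unfolding]\label{thm:fast}
Let $\ell\ge2$ and $\delta,\eps\in(0,1)$. There is a constant $C=C(\ell,\delta,\eps)$ such that, for $d\ge C$ and every link with $\lambda_\ell>0$, the estimator \eqref{eq:unfold} $\delta$-recovers $\bw_*$ with
\[
m\le C\,d^{\ell/2}\min\left\{\frac1{\|\xi_\ell\|_{L^1}^2},\ \frac{\log^{2\ell+1}(e/\lambda_\ell)}{\lambda_\ell}\right\}
\qquad\text{and}\qquad
\sT\le C\,m\,d^{\omega_\ell-\ell/2+\eps}.
\]
\end{theorem}

\begin{proposition}\label{prop:omega}
Let $\ell\ge3$. The bound $\omega(1,1,1)<2.38$ of \cite{CW90} gives $\omega_\ell\le\ell-0.12$. The bound $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge\frac12$ of \cite[Corollary~1.2]{Uzn26} gives
\begin{equation}\label{eq:omega}
\omega_\ell\le\frac\ell2+\Big\lceil\frac\ell4\Big\rceil+\frac1{2\ell}\Big\lfloor\frac{\ell+1}4\Big\rfloor^2
\le\min\Big\{\ell-\frac13,\ \frac{25}{32}\ell+\frac34\Big\}.
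\end{equation}
\end{proposition}

These are proved in Appendix~\ref{app:unfold}. Suppose that $\kappa_\ell=O(1)$ in Remark~\ref{rmk:kappa}, or that $\lambda_\ell=\Omega(1)$. Then $\|\xi_\ell\|_{L^1}^2\gtrsim\lambda_\ell$; in the second case this follows from \eqref{eq:L1} below. In both cases we obtain
\begin{equation}\label{eq:both}
m=O\big(d^{\ell/2}/\lambda_\ell\big),\qquad \sT=O\big(d^{\omega_\ell+\eps}/\lambda_\ell\big).
\end{equation}
So for every $\ell\ge3$, one estimator is sample-optimal and runs in time $o(d^\ell/\lambda_\ell)$. For single-index models, this answers the question on odd degrees in \cite{JKMS25,LM26}.

\section{Consequences for specific models}\label{sec:examples}

\paragraph*{A weak linear component.} The coupled terms in \eqref{eq:closed} matter even for binary labels.

\begin{corollary}\label{cor:gap}
Fix an integer $k\ge3$ and $0<\beta<(k-1)/2$. There are links with $Y\in\{\pm1\}$ for which
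\[
\max(d,\sM_\star)\asymp d^{\max(1,\,\beta+1/2)},\qquad
\sR_\star\asymp d^{\,1+\beta\frac{k-2}{k-1}},\qquad
\min\Big\{\frac d{\lambda_1},\inf_{\ell\ge2}\frac{d^{\ell/2}}{\lambda_\ell}\Big\}\asymp d^{\min(1+\beta,\,k/2)}.
\]
\end{corollary}

The first quantity is the earlier lower bound, and the third is the earlier upper bound. The exponent of $\sR_\star$ lies strictly between theirs. For $k=3$ and $\beta=1/2$, the three are $d$, $d^{5/4}$ and $d^{3/2}$. The construction is in Appendix~\ref{app:details}.

\paragraph*{Normalized Gaussian inputs.} Take a Gaussian SIM with generative exponent $k\ge3$ in which only the label and $\bx/\|\bx\|$ are observed. Then $\lambda_k\asymp1$ and the $\SQ$ bound is $d^k$ \cite[Section~4]{JKMS25}. By \eqref{eq:both}, $O(d^{k/2})$ samples and $d^{\omega_k+\eps}\ll d^k$ operations suffice.

\paragraph*{The conjectured trade-off.} For $k$ a multiple of $10$, \cite[Appendix~A.1]{JKMS25} constructs a mixture model with $\lambda_k\asymp1$, sample bound $d^{k/2}$ and $\SQ$ bound $d^{4k/5}$. It is conjectured there that no algorithm meets both bounds.

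\begin{corollary}\label{cor:conj}
For every multiple $k\ge20$ of $10$, the direction in this model can be $\delta$-recovered with $O(d^{k/2})$ samples and $o(d^{4k/5})$ operations.
\end{corollary}

\begin{proof}
Apply \eqref{eq:both} with $\ell=k$. By \eqref{eq:omega}, $\omega_{20}\le15.625<16$. For even $k\ge30$, the same bound gives $\omega_k\le25k/32+1/2<4k/5$.
\end{proof}

\section{Conclusion}

We have identified the sample complexity of efficient recovery for every spherical SIM, up to polylogarithmic factors. As in earlier work, the lower bound is a theorem about low-degree polynomials, and its extension to all efficient algorithms is conjectural. Two directions remain open.

\paragraph*{Optimal runtime.} We prove no lower bound matching $\omega_\ell$, and our speed-up is asymptotic. We do not know whether the $\sqrt d$ overhead at odd degrees can be removed without fast matrix multiplication. Corollary~\ref{cor:conj} does not cover $k=10$, and it does not rule out trade-offs in other models.

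\paragraph*{Multi-index models.} The gap at $\ell=1$ can occur at each stage of the procedure in \cite{LM26}. It would be natural to look for an analogue of \eqref{eq:var} with a matrix-valued overlap.

\appendix

\section{Details omitted from the main text}\label{app:details}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The quantity \eqref{eq:var} is at least $t>0$ if and only if $t\le d/\lambda_2$ and some $q$ satisfies
\[
\max\Big\{d^{-1/2},\frac{t\lambda_1}d\Big\}\le q\le\min\Big\{1,\ \inf_{\ell\ge3}\Big(\frac d{t\lambda_\ell}\Big)^{1/(\ell-2)}\Big\}.
\]
Such a $q$ exists exactly when each term on the left is at most each term on the right. These comparisons read $t\le d/\lambda_1$, $t\le d^{\ell/2}/\lambda_\ell$ and $t^{\ell-1}\lambda_1^{\ell-2}\lambda_\ell\le d^{\ell-1}$. This gives \eqref{eq:closed}. Taking $q=1$ in \eqref{eq:var} gives $\sR_\star\ge d$. Taking $q=d^{-1/2}$ and using $n_{d,\ell}\le d^\ell$ gives $\sR_\star\ge\sM_\star$.
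\end{proof}

Assumption~1 of \cite{JKMS25} states that $\sM_\star=O(d^{p/2})$, and so it follows from ours. Conversely, it implies that for large $d$ the infimum defining $\sM_\star$ is attained at some $\ell\le p$. Then \eqref{eq:closed} gives $\sR_\star=O(\sqrt d\,\sM_\star)$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $G$ be $Q_k$ plus any polynomial of lower degree. By \eqref{eq:hyper} and \eqref{eq:L1}, $\|G\|_{L^1}\ge3^{-k}\|G\|_{L^2}\ge3^{-k}$. The Hahn--Banach theorem in $L^1(\tau_{d,1})$ therefore gives a function $h_k$ with $|h_k|\le1$ and $\E[h_kQ_k]\ge3^{-k}$ that is orthogonal to all polynomials of degree less than $k$.

Put $h=\frac12(h_k+d^{-\beta/2}\,{\rm sign})$, and let $Y\in\{\pm1\}$ satisfy $\E[Y|Z]=h(Z)$. Since $\E h=0$, the density of the link is $1+Yh(Z)$, and $\xi_\ell=Y\,\E[hQ_\ell]$. Thus $\lambda_1\asymp d^{-\beta}$, $\lambda_\ell\le d^{-\beta}$ for $1<\ell<k$, and $\lambda_k\asymp1$. Together with $\lambda_\ell\le1$, this gives the first and third estimates.

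In the last infimum of \eqref{eq:closed}, the terms with $\ell<k$ are at least $d^{1+\beta}$. Those with $\ell\ge k$ are at least $d^{1+\beta(k-2)/(k-1)}$, and the term $\ell=k$ has this order. This exponent is less than $\min(1+\beta,k/2)$, which gives the second estimate.
\end{proof}

\section{Tools from harmonic analysis}\label{app:harmonic}

Write $P_k=Q_k/\sqrt{n_{d,k}}$, so that $P_k(1)=1$, and let $P_k^{[d+2]}$ be the same polynomial in dimension $d+2$. Put $e_k=k(k+d-2)$. Let $(Y_{ks})_s$ be an orthonormal basis of $V_{d,k}$, and let $\nabla$ be the spherical gradient. For a function $F$ from the sphere to a Hilbert space, $F^{(k)}$ is its harmonic component of degree $k$, and $\|F\|$ is its $L^2(\tau_d)$ norm.

We use the following standard facts \cite{DX13}. The space $V_{d,k}$ contains the multilinear monomials of degree $k$, and $(d/k)^k\le n_{d,k}\le d^k$ for $1\le k\le d$. For $h\in V_{d,k}$ and smooth $g$,
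\begin{equation}\label{eq:repro}
\E_\bz[Q_k(\ip\bw\bz)h(\bz)]=\frac{h(\bw)}{\sqrt{n_{d,k}}},\qquad \E\ip{\nabla g}{\nabla h}=e_k\,\E[gh].
\end{equation}
The addition formula is $\sum_sY_{ks}(\bw)Y_{ks}(\bw')=n_{d,k}P_k(\ip\bw{\bw'})$. If $\bO$ is a Haar orthogonal matrix, the Funk--Hecke formula gives
\begin{equation}\label{eq:twopoint}
\E_\bO\ip{F(\bO\bw)}{F(\bO\bw')}=\sum_{k}P_k(\ip\bw{\bw'})\,\|F^{(k)}\|^2 .
\end{equation}
The derivatives satisfy
\begin{equation}\label{eq:deriv}
P_k'=\frac{e_k}{d-1}P_{k-1}^{[d+2]},\qquad xP_k'(x)-kP_k(x)=\frac{k(k-1)}{d-1}P^{[d+2]}_{k-2}(x).
\end{equation}

By \cite{Bec92}, the Poisson operator $F\mapsto\sum_k(r-1)^{-k/2}F^{(k)}$ is a contraction from $L^2(\tau_d)$ to $L^r(\tau_d)$ for $r\ge2$. This property tensorizes. Hence a polynomial $G$ of total degree at most $k$ in any number of independent uniform unit vectors satisfies
\begin{equation}\label{eq:hyper}
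\|G\|_{L^r}\le(r-1)^{k/2}\|G\|_{L^2},\qquad r\ge2 .
\end{equation}
By Jensen's inequality, $\|\xi_\ell\|_{L^r}\le(r-1)^{\ell/2}$. H\"older's inequality gives, for any $G\ne0$,
\begin{equation}\label{eq:L1}
\|G\|_{L^1}\ge\|G\|_{L^2}^3/\|G\|_{L^4}^2,\qquad\text{and so}\qquad\|\xi_\ell\|_{L^1}\ge3^{-\ell}\lambda_\ell^{3/2}.
\end{equation}

\begin{lemma}\label{lem:gegen}
If $k/\sqrt d\le x\le1$, then
\[
\tfrac12x^k\le P_k(x)\le x^k,\qquad \tfrac k2x^{k-1}\le P_k'(x)\le2kx^{k-1},\qquad 0\le P_k''(x)\le4k^2x^{k-2}.
\]
\end{lemma}

\begin{proof}
The cases $k\le1$ are clear. For $k\ge2$, let $x_j$ be the positive roots of $P_k$. By parity,
\[
\frac{P_k(x)}{x^k}=\prod_j\frac{1-x_j^2/x^2}{1-x_j^2}.
\]
The coefficient of $x^{k-2}$ in the equation $(1-x^2)P_k''-(d-1)xP_k'+e_kP_k=0$ gives
\[
\sum_jx_j^2=\frac{k(k-1)}{2(d+2k-4)}\le\frac{x^2}2.
\]
Each factor of the product therefore lies in $[1-x_j^2/x^2,1]$, and the product lies in $[1/2,1]$. The other bounds follow from the first identity in \eqref{eq:deriv}, because $k\le e_k/(d-1)\le2k$.
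\end{proof}

\section{Low-degree lower bound for recovery}\label{app:lower}

In this appendix we write $\bw$ for $\bw_*$. For a scalar- or tensor-valued polynomial $F$ on the sphere, set
\[
[F]^2=\sum_{k\ge1}q^{-k}\|F^{(k)}\|^2 .
\]

\subsection{A weighted Poincar\'e inequality}

\begin{lemma}\label{lem:poincare}
Let $2D/\sqrt d\le q\le1$. Let $\mu=(\mu_\alpha)_\alpha$ be a finite family of polynomials of degree at most $D$ on the sphere, with
\[
\ip{\mu(\bw)}{\mu(\bw')}=\kappa(\ip\bw{\bw'}),\qquad \kappa=\sum_{\ell=1}^Ds_\ell P_\ell,\quad s_\ell\ge0 .
\]
Let $a$ and $b=(b_\alpha)_\alpha$ be polynomials of degree at most $D$ with $\nabla a=\sum_\alpha b_\alpha\nabla\mu_\alpha$. Then
\[
[a]^2\le\eta\,\big(\|b^{(0)}\|^2+[b]^2\big),\qquad \eta:=\frac{32}{dq^2}\sum_{\ell=1}^D\ell s_\ell q^\ell .
\]
\end{lemma}

\begin{proof}
Put $c=\sum_{k=1}^Dq^{-k}a^{(k)}/e_k$ and $\Gamma_\alpha=\ip{\nabla\mu_\alpha}{\nabla c}$. By \eqref{eq:repro} and Cauchy--Schwarz,
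\[
[a]^2=\E\ip{\nabla a}{\nabla c}=\E\ip b\Gamma\le\big(\|b^{(0)}\|^2+[b]^2\big)^{1/2}\Big(\sum_{k\ge0}q^k\|\Gamma^{(k)}\|^2\Big)^{1/2}.
\]
It suffices to bound the last sum by $\eta[a]^2$. Fix $\bw,\bw'$ with $\ip\bw{\bw'}=q$. Since $\Gamma$ has degree at most $2D$, Lemma~\ref{lem:gegen} and \eqref{eq:twopoint} give
\begin{equation}\label{eq:gamma}
\sum_kq^k\|\Gamma^{(k)}\|^2\le2\,\E_\bO\ip{\Gamma(\bO\bw)}{\Gamma(\bO\bw')}.
\end{equation}

Let $\Pi=\bI-\bw\bw^\top$ and $\Pi'=\bI-\bw'\bw'^\top$. Differentiating the kernel once in each argument gives
\[
\sum_\alpha\nabla\mu_\alpha(\bw)\nabla\mu_\alpha(\bw')^\top=\bK_\kappa:=\kappa'(q)\,\Pi\Pi'+\kappa''(q)\,(\Pi\bw')(\Pi'\bw)^\top .
\]
At the pair $(\bO\bw,\bO\bw')$ this matrix becomes $\bO\bK_\kappa\bO^\top$. With $c_\bO=c(\bO\,\cdot)$, it follows that
\[
\ip{\Gamma(\bO\bw)}{\Gamma(\bO\bw')}=\nabla c_\bO(\bw)^\top\bK_\kappa\nabla c_\bO(\bw').
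\]
By \eqref{eq:twopoint}, the kernel $\E_\bO[c_\bO(\cdot)c_\bO(\cdot)]$ is given by $\chi=\sum_k\|c^{(k)}\|^2P_k$. The same differentiation gives $\E_\bO[\nabla c_\bO(\bw)\nabla c_\bO(\bw')^\top]=\bK_\chi$. So the expectation in \eqref{eq:gamma} equals the Frobenius product $\ip{\bK_\kappa}{\bK_\chi}$.

We have ${\rm tr}(\Pi\Pi')=d-2+q^2$, $\ip{\Pi\bw'}{\Pi'\bw}=-q(1-q^2)$ and $\|\Pi\bw'\|^2=\|\Pi'\bw\|^2=1-q^2$. Hence, with all derivatives evaluated at $q$,
\[
\ip{\bK_\kappa}{\bK_\chi}=(d-2+q^2)\kappa'\chi'-q(1-q^2)(\kappa'\chi''+\kappa''\chi')+(1-q^2)^2\kappa''\chi''.
\]
These derivatives are nonnegative by Lemma~\ref{lem:gegen}, so the middle term can be dropped. The same lemma and $q^2\ge4D^2/d$ then give
\[
\ip{\bK_\kappa}{\bK_\chi}\le\sum_{k,\ell\le D}\|c^{(k)}\|^2s_\ell\,q^{k+\ell-2}\Big(4dk\ell+\frac{16k^2\ell^2}{q^2}\Big)
\le8d\sum_kkq^k\|c^{(k)}\|^2\sum_\ell\ell s_\ell q^{\ell-2}.
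\]
Finally, $d\ge4$ gives $k/e_k^2\le2/d^2$, so $\sum_kkq^k\|c^{(k)}\|^2\le2[a]^2/d^2$. The right side of \eqref{eq:gamma} is therefore at most $\eta[a]^2$.
\end{proof}

\subsection{Comparing the planted and null laws on few samples}

Assume \eqref{eq:criterion}, and put $B=e^2L$ and $K=(D^3B)^{1/2}$. Then
\begin{equation}\label{eq:K}
K\ge2,\qquad q\ge2D/\sqrt d,\qquad K^2q\le10^{-4}.
\end{equation}
Write $\xi_{i\ell}=\xi_\ell(y_i)$ and $\xi_{i0}=1$. Let $\cG$ be the set of label vectors $\by$ such that
\begin{equation}\label{eq:good}
\xi_{i\ell}^2\le B^\ell\ \text{ for all }i,\ell,\qquad\text{and}\qquad
\sum_{i=1}^m\sum_{\ell=1}^D\ell\,\xi_{i\ell}^2q^\ell\le\frac{dq^2}{64D}.
\end{equation}

\begin{lemma}\label{lem:good}
We have $\P(\by\notin\cG)\le3/d$.
\end{lemma}

\begin{proof}
Markov's inequality with the $L$-th moment gives $\P(\xi_{i\ell}^2>B^\ell)\le e^{-\ell L}$. So the first condition fails with probability at most $2me^{-L}=2/d$.

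When the first condition holds, $Bq\le10^{-4}$ implies that the $i$-th inner sum in \eqref{eq:good} equals $U_i:=\min\{1,\sum_{\ell\le D}\ell\xi_{i\ell}^2q^\ell\}$. Put $t=dq^2/(64D)$. By \eqref{eq:criterion}, $t\ge2L$ and $\sum_i\E U_i\le t/4$. The $U_i$ are independent and $\E e^{U_i}\le e^{2\E U_i}$. Hence $\P(\sum_iU_i>t)\le e^{-t/2}\le1/d$.
\end{proof}

Fix $\by\in\cG$. Let $\|\cdot\|_\by$ be the $L^2$ norm under the planted law of $(\bw,\bz_1,\dots,\bz_m)$ given $\by$. Under this law $\bw$ is uniform, and the $\bz_i$ are independent given $\bw$. Let $\E_0$ and $\|\cdot\|_0$ refer to the law under which $\bw,\bz_1,\dots,\bz_m$ are independent and uniform.

\begin{lemma}\label{lem:compare}
Let $S\subseteq[m]$ with $|S|\le D$. Let $G$ be a polynomial in $\bw$ and $(\bz_i)_{i\in S}$, of total degree at most $D$ and of degree at most $k$ in $\bw$. Then $\|G\|_\by\le5K^k\|G\|_0$. If $k=0$, then also $\|G\|_\by\ge0.94\,\|G\|_0$.
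\end{lemma}

\begin{proof}
Since $G^2$ has degree at most $2D$, expanding the density gives
\[
\|G\|_\by^2=\sum_{n=0}^{2D}\E_0[\cL_nG^2],\qquad
\cL_n=\sum_{\substack{(\ell_i)_{i\in S}\\ \sum_i\ell_i=n}}\ \prod_{i\in S}\xi_{i\ell_i}Q_{\ell_i}(\ip\bw{\bz_i}).
\]
The sum defining $\cL_n$ has at most $D^n$ terms. Let $\cL_{n,j}$, for $0\le j\le n$, be the harmonic component of $\cL_n$ of degree $j$ in $\bw$. Apply \eqref{eq:twopoint} to $\cL_n$, viewed as a function of $\bw$ with values in $L^2(\tau_d^{\otimes S})$, at a pair with inner product $q$. By orthogonality and \eqref{eq:repro},
\[
\sum_{j\le n}P_j(q)\|\cL_{n,j}\|_0^2=\sum_{\sum_i\ell_i=n}\ \prod_{i\in S}\xi_{i\ell_i}^2P_{\ell_i}(q)\le(DBq)^n .
\]
Lemma~\ref{lem:gegen} then gives $\|\cL_{n,j}\|_0^2\le2(DB)^nq^{n-j}$.

The total degree of $\cL_{n,j}$ is at most $2n$. By H\"older's inequality, \eqref{eq:hyper} and \eqref{eq:K},
\begin{align*}
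|\E_0[\cL_{n,j}G^2]|&\le\|\cL_{n,j}\|_{L^{D+1}}\|G\|_{L^{2+2/D}}^2
\le D^n\|\cL_{n,j}\|_0\,(1+2/D)^D\|G\|_0^2\\
&\le11K^nq^{(n-j)/2}\|G\|_0^2\le11K^j\,100^{-(n-j)}\|G\|_0^2 .
\end{align*}
The left side vanishes for $j>2k$. Summing over $j\le2k$ and $n\ge j$ gives $\|G\|_\by^2\le24K^{2k}\|G\|_0^2$. If $k=0$, the term $n=0$ equals $\|G\|_0^2$, and the other terms add up to at most $\|G\|_0^2/9$ in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:criterion}}

Let $f$ have degree at most $D$, and fix $\by\in\cG$.

\medskip\noindent\textbf{Step 1: Expansion around the conditional means.}
Let $\phi(\bz)=(Y_{\ell s}(\bz))_{1\le\ell\le D,\,s}$, and give the coordinate $(\ell,s)$ weight $\ell$. We can write $f=F(\phi(\bz_1),\dots,\phi(\bz_m))$, where $F$ is affine in each of its $m$ arguments and has only monomials of total weight at most $D$. By \eqref{eq:repro} and the addition formula,
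\[
\mu_i(\bw):=\E[\phi(\bz_i)|\bw,\by]=\Big(\frac{\xi_{i\ell}Y_{\ell s}(\bw)}{\sqrt{n_{d,\ell}}}\Big)_{\ell,s},\qquad
\ip{\mu_i(\bw)}{\mu_i(\bw')}=\sum_{\ell=1}^D\xi_{i\ell}^2P_\ell(\ip\bw{\bw'}).
\]
For $S\subseteq[m]$, let $A_S(\bw)$ be the tensor obtained by differentiating $F$ once in each argument $i\in S$ and evaluating at $(\mu_1(\bw),\dots,\mu_m(\bw))$. An entry of $A_S$ whose indices have total weight $j$ is a polynomial in $\bw$ of degree at most $D-j$. In particular, $A_S=0$ for $|S|>D$. Taylor's formula gives
\[
f=\sum_Sf_S,\qquad f_S=\Big\langle A_S(\bw),\bigotimes_{i\in S}\big(\phi(\bz_i)-\mu_i(\bw)\big)\Big\rangle .
\]
Given $\bw$, the factors are independent and centered. Therefore
\begin{equation}\label{eq:ES}
\|f\|_\by^2=\sum_S\|f_S\|_\by^2,\qquad \E[f|\bw,\by]=A_\emptyset(\bw).
\end{equation}
Set $\cV=\sum_S[A_S]^2$ and $\cW=\sum_{S\ne\emptyset}\|A_S^{(0)}\|^2$.

\medskip\noindent\textbf{Step 2: $\cV\le\cW$.}
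Since $F$ is affine in each argument, the chain rule gives
\[
\nabla A_S=\sum_{j\notin S}\sum_{\ell,s}(A_{S\cup\{j\}})_{(\ell,s)}\,\nabla(\mu_j)_{(\ell,s)},
\]
where the subscript on $A_{S\cup\{j\}}$ fixes the index of sample $j$. Apply Lemma~\ref{lem:poincare} to each entry of $A_S$, with $\mu=(\mu_j)_{j\notin S}$ and $s_\ell=\sum_{j\notin S}\xi_{j\ell}^2$. By \eqref{eq:good}, $\eta\le1/(2D)$. Summing over the entries gives
\[
[A_S]^2\le\frac1{2D}\sum_{j\notin S}\Big(\|A^{(0)}_{S\cup\{j\}}\|^2+[A_{S\cup\{j\}}]^2\Big).
\]
Now sum over $S$. Each nonempty set of size at most $D$ appears at most $D$ times on the right. Hence $\cV\le(\cW+\cV)/2$, and $\cV$ is finite.

\medskip\noindent\textbf{Step 3: $\cW\le2\|f\|_\by^2$.}
Let $1\le|S|\le D$. Let $\E_i$ integrate out $\bz_i$ under the planted law, given $\bw$, $\by$ and the other samples. The $\E_i$ are commuting orthogonal projections. Put
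\[
G_k=\Big\langle A_S^{(k)}(\bw),\bigotimes_{i\in S}\phi(\bz_i)\Big\rangle,\qquad\text{so that}\qquad f_S=\prod_{i\in S}(I-\E_i)\sum_{k\ge0}G_k .
\]
Each $G_k$ has total degree at most $D$ and degree at most $k$ in $\bw$, and $\|G_k\|_0=\|A_S^{(k)}\|$. Telescoping the product applied to $G_0$ gives
\begin{equation}\label{eq:three}
\|f_S\|_\by\ge\|G_0\|_\by-\sum_{i\in S}\|\E_iG_0\|_\by-\sum_{k\ge1}\|G_k\|_\by .
\end{equation}
We bound the three terms using Lemma~\ref{lem:compare}. First, $\|G_0\|_\by\ge0.94\|A_S^{(0)}\|$.

Second, $\E_iG_0$ is $G_0$ with $\phi(\bz_i)$ replaced by $\mu_i(\bw)$. It has total degree at most $D$ and no component of degree $0$ in $\bw$. Its component of degree $\ell\ge1$ in $\bw$ has $\|\cdot\|_0$-norm at most
\[
|\xi_{i\ell}|\,n_{d,\ell}^{-1/2}\|A_S^{(0)}\|\le(BD/d)^{\ell/2}\|A_S^{(0)}\|\le(K/\sqrt d)^\ell\|A_S^{(0)}\| .
\]
By \eqref{eq:K}, $K^2/\sqrt d\le10^{-4}/(2D)$. Therefore
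\[
\sum_{i\in S}\|\E_iG_0\|_\by\le5D\sum_{\ell\ge1}(K^2/\sqrt d)^\ell\|A_S^{(0)}\|\le10^{-3}\|A_S^{(0)}\|.
\]

Third, by Cauchy--Schwarz,
\[
\sum_{k\ge1}\|G_k\|_\by\le5\sum_{k\ge1}K^k\|A_S^{(k)}\|\le5\Big(\sum_{k\ge1}(K^2q)^k\Big)^{1/2}[A_S]\le0.1\,[A_S].
\]

Thus \eqref{eq:three} gives $0.9\|A_S^{(0)}\|\le\|f_S\|_\by+0.1[A_S]$. Take the Euclidean norm over nonempty $S$, and use \eqref{eq:ES} and Step~2. We get $0.9\sqrt\cW\le\|f\|_\by+0.1\sqrt\cW$, which implies the claim.

\medskip\noindent\textbf{Step 4: Averaging over the labels.}
For $\by\in\cG$, Steps 2 and 3 give
\[
{\rm Var}_\bw(A_\emptyset)\le q[A_\emptyset]^2\le q\cV\le2q\|f\|_\by^2.
\]
Let $g(\bw)$ have mean zero and variance at most one. Since $\bw$ is independent of $\by$, we have $\E[fg|\by]\le\sqrt{2q}\,\|f\|_\by$ on $\cG$, and $\E[fg|\by]\le\|f\|_\by$ elsewhere. By Cauchy--Schwarz and Lemma~\ref{lem:good},
\[
\E[fg]\le(2q+3/d)^{1/2}(\E f^2)^{1/2}\le(3q\,\E f^2)^{1/2}.
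\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q_\star\in[d^{-1/2},1]$ attain the maximum in \eqref{eq:var}, so that
\begin{equation}\label{eq:qstar}
\lambda_\ell\le(d/\sR_\star)\,q_\star^{2-\ell}\qquad\text{for all }\ell\ge1 .
\end{equation}
We have $\log d\le L\le p\log d$. Put
\[
J=12D\sqrt L,\qquad q_0=J/\sqrt d,\qquad q_1=512Dm\lambda_1/d,\qquad q=\max(q_0,q_1).
\]
We check \eqref{eq:criterion}. By \eqref{eq:qstar}, $q_1\le512D(m/\sR_\star)q_\star$. If $C_p$ is large, this is at most $10^{-5}q_\star/(D^3L)$, because $p+2\ge4$. Since $D^4\le d^{4/9}$, we also have $q_0\le10^{-5}/(D^3L)$ for large $d$. So $q$ lies in the required range.

The term $\ell=1$ satisfies $m\lambda_1q\le dq^2/(512D)$, because $q\ge q_1$. For the other terms there are two cases.
\begin{itemize}
\item If $q=q_1$, then $q\le q_\star/2$, and \eqref{eq:qstar} gives $\lambda_\ell q^{\ell-2}\le2^{2-\ell}d/\sR_\star$ for all $\ell\ge2$.
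\item If $q=q_0$, then $q\le Jq_\star$, and \eqref{eq:qstar} gives $\lambda_\ell q^{\ell-2}\le J^{p-2}d/\sR_\star$ for $2\le\ell\le p$. For $\ell>p$, the bound $\lambda_\ell\le1$ and Assumption~\ref{ass:poly} give
\[
\lambda_\ell q^{\ell-2}\le q^{\ell-p}J^{p-2}d^{1-p/2}\le2^{p-\ell}J^{p-2}d/\sR_\star.
\]
\end{itemize}
In both cases $m\sum_{\ell\ge2}\ell\lambda_\ell q^\ell\le C_p'J^{p-2}(m/\sR_\star)\,dq^2$, where $C_p'$ depends only on $p$. This is at most $dq^2/(512D)$ if $C_p$ is large. Proposition~\ref{prop:criterion} now gives $\Corr_{\le D}^2\le3q$. The two stated bounds follow from $q\le10^{-5}/L$ and $q\le q_0+q_1$.\qed

\section{Harmonic power iteration}\label{app:upper}

\subsection{Choosing the retained labels}

Fix $\ell\ge1$. For a set $\cE$ of positive probability, put
\[
\pi=\P(Y\in\cE),\qquad\gamma=\E[\xi_\ell(Y)\,|\,Y\in\cE],\qquad\Lambda=2+\log(1/\pi).
\]
We read samples in order and keep those with label in $\cE$. The retained directions are i.i.d., and collecting $n$ of them takes $n/\pi$ samples on average. Their density with respect to $\tau_d$ is at most $1/\pi$. Write $\E_\cE$ for expectation under their law. For $h\in V_{d,\ell}$, a polynomial $G$ of degree at most $\ell$, and $r\ge2$,
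\begin{equation}\label{eq:retained}
\E_\cE[h]=\frac{\gamma\,h(\bw_*)}{\sqrt{n_{d,\ell}}},\qquad
(\E_\cE|G|^r)^{1/r}\le e\,\big(r+\log(1/\pi)\big)^{\ell/2}\|G\|_{L^2(\tau_d)} .
\end{equation}
The identity follows from \eqref{eq:repro}. For the inequality, pass to the moment of order $r'=r+\log(1/\pi)$, and use $\pi^{-1/r'}\le e$ and \eqref{eq:hyper}. In particular $\gamma^2\le e^2\Lambda^\ell$. This makes all batch sizes below at least one, so rounding them up costs at most a factor two.

\begin{lemma}\label{lem:select}
Suppose that $\lambda_\ell>0$.
\begin{itemize}
\item[(i)] Some $\cE$ has $\pi\ge1/2$ and $\pi\gamma^2\ge\|\xi_\ell\|_{L^1}^2/4$.
\item[(ii)] Some $\cE$ has $\Lambda\le CH$ and $\pi\gamma^2\ge\lambda_\ell/(10H)$, where $H=\log(4\cdot3^\ell/\lambda_\ell)$ and $C$ is universal.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take the more likely of $\{\xi_\ell>0\}$ and its complement. Since $\E\xi_\ell=0$, we have $\pi|\gamma|=\|\xi_\ell\|_{L^1}/2$.

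(ii) Let $s=\sup_\cE\pi\gamma^2$. The sets $\{\pm\xi_\ell>t\}$ show that $\P(|\xi_\ell|>t)\le2s/t^2$. Put $t_0=\sqrt{\lambda_\ell}/2$ and $t_1=2\cdot3^\ell/\sqrt{\lambda_\ell}$. Since $\E\xi_\ell^4\le9^\ell$,
\[
\lambda_\ell\le t_0^2+\int_{t_0}^{t_1}2t\,\P(|\xi_\ell|>t)\,{\rm d}t+\frac{9^\ell}{t_1^2}\le\frac{\lambda_\ell}2+4sH .
\]
So $s\ge\lambda_\ell/(8H)$, and some $\cE$ has $\pi\gamma^2\ge\lambda_\ell/(10H)$. H\"older's inequality gives $\pi\gamma^2\le\|\xi_\ell\|_{L^4}^2\sqrt\pi\le3^\ell\sqrt\pi$. Hence $\log(1/\pi)\le2\log(10H\,3^\ell/\lambda_\ell)=O(H)$.
\end{proof}

\subsection{One step}

\begin{lemma}\label{lem:step}
Let $d\ge400$, $x\ge100/d$ and $\delta'\in(0,1)$. If $\ell\ge2$, suppose that $\ip\bv{\bw_*}^2\ge u\ge\ell^2/d$. If $\ell=1$, put $u=1$. Run \eqref{eq:power} with
\[
n\ge\frac{30\,\Lambda^\ell\,d\,x}{\delta'\gamma^2u^{\ell-1}} .
\]
Then, with probability at least $1-2\delta'$,
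\[
|\ip{\bv_+}{\bw_*}|\ge\frac{1-2d^{-1/2}-(xd)^{-1/2}}{1+2d^{-1/2}+x^{-1/2}} .
\]
In particular $\ip{\bv_+}{\bw_*}^2\ge\min(1,x)/9$. If $x=x_\delta:=16/\delta^2$ and $d$ is large in terms of $\delta$, then $|\ip{\bv_+}{\bw_*}|\ge1-\delta$.
\end{lemma}

\begin{proof}
The vector $\psi_\bv(\bz)$ is the Euclidean gradient in $\bv$ of $\|\bv\|^\ell Q_\ell(\ip\bv\bz/\|\bv\|)$. So its entries lie in $V_{d,\ell}$ as functions of $\bz$. With $\alpha=\ip\bv{\bw_*}$, \eqref{eq:retained} gives
\[
\E\hat\bg=\gamma P_\ell'(\alpha)\,(\bw_*-\rho\,\bv),\qquad\rho=\frac{\alpha P_\ell'(\alpha)-\ell P_\ell(\alpha)}{P_\ell'(\alpha)}.
\]
If $\ell=1$, then $P_1'=1$ and $\rho=0$. If $\ell\ge2$, then \eqref{eq:deriv}, parity and Lemma~\ref{lem:gegen} give
\[
P_\ell'(\alpha)^2\ge\frac{\ell^2u^{\ell-1}}4,\qquad|\rho|\le\frac{2(\ell-1)}{(\ell+d-2)|\alpha|}\le\frac2{\sqrt d}.
\]

By symmetry around $\bv$ and \eqref{eq:repro}, the second moment matrix of $\psi_\bv$ under $\tau_d$ is
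\[
\ell^2\bv\bv^\top+\frac{e_\ell}{d-1}(\bI-\bv\bv^\top)\preceq\ell^2\bI.
\]
Let $\bN=(\hat\bg-\E\hat\bg)/(\gamma P_\ell'(\alpha))$. For every unit vector $\bu$, \eqref{eq:retained} gives
\[
\E\ip\bN\bu^2\le\frac{4e^2\Lambda^\ell}{n\gamma^2u^{\ell-1}}\le\frac{\delta'}{dx}.
\]
By Markov's inequality, $\|\bN\|^2\le1/x$ and $\ip\bN{\bw_*}^2\le1/(dx)$ with probability at least $1-2\delta'$. Since $\bv_+$ is proportional to $\bw_*-\rho\bv+\bN$, the first claim follows. Its right side is at least $0.8/(1.1+x^{-1/2})\ge\min(1,\sqrt x)/3$. For $x=x_\delta$, it tends to $1/(1+\delta/4)$ as $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Constants here depend on $p$ and $\delta$, and $d$ is large. Call the three kinds of terms in \eqref{eq:closed} \emph{linear}, \emph{pure} and \emph{mixed}.

\medskip\noindent\textbf{Step 1: Restricting the degree.}
Pure terms with $\ell>p$ are at least $\sqrt d\,\sR_\star$. Every mixed term is at least $(d/\lambda_1)\lambda_1^{1/(\ell-1)}\ge d/\sqrt{\lambda_1}$. So if some mixed term is $O(\sR_\star)$, then $\lambda_1\ge d^{-p}$. If this term also has $\ell>\log d$, it is at least $e^{-2p}d/\lambda_1$.

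Let $R$ be the least of the linear term, the pure terms with $\ell\le p$, and the mixed terms with $\ell\le\log d$. By the previous paragraph, $R\le2e^{2p}\sR_\star$. In particular, $R$ is at most every pure term.

\medskip\noindent\textbf{Step 2: Pure and linear terms.}
If $R$ is a pure term, then $\lambda_\ell\ge d^{-p}$ and Theorem~\ref{thm:fast} gives the result.

In the remaining cases we choose the label sets by Lemma~\ref{lem:select}(ii), and take $\delta'=\delta/(10\log d)$. If $R$ is the linear term, then $\lambda_1\ge d^{-p}$. One step at degree one with $x=x_\delta$ succeeds, and uses $O((d/\lambda_1)\log^3d)$ samples on average.

\medskip\noindent\textbf{Step 3: Mixed terms.}
Suppose that $R$ is the mixed term of degree $\ell$, and put $q=(\lambda_1/\lambda_\ell)^{1/(\ell-1)}$. Then
\[
R=dq/\lambda_1=dq^{2-\ell}/\lambda_\ell .
\]
Comparing $R$ with the linear term and with the pure term of degree $\ell$ shows that $d^{-1/2}\le q\le1$. Hence $\lambda_\ell\ge\lambda_1\ge d^{-p}$, and $H=O(\log d)$ at both degrees. Below, $\pi,\gamma,\Lambda$ refer to degree $\ell$.

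If $\Lambda q\ge1/9$, then $d/\lambda_1\le9\Lambda R$, and we use the degree-one step of Step~2. Otherwise we proceed in three phases.
\begin{enumerate}
\item Take a degree-one step with $x=9\Lambda q$. It reaches squared overlap at least $u_0=\Lambda q$, and uses $O(R\log^4d)$ samples on average. Note that $u_0\ge d^{-1/2}\ge\ell^2/d$.
\item While $u_t<1/9$, take a degree-$\ell$ step with $u=u_t$ and $x=18u_t$. It reaches squared overlap at least $u_{t+1}=\min(2u_t,1/9)$.
\item Take a degree-$\ell$ step with $u=1/9$ and $x=x_\delta$.
\end{enumerate}
In the last two phases, $x=O(u)$ and $u\ge\Lambda q$. So the expected number of samples per step is
\[
\frac n\pi=O\Big(\frac{\Lambda^\ell d}{\delta'\pi\gamma^2u^{\ell-2}}\Big)=O\Big(\frac{\Lambda^2dq^{2-\ell}}{\delta'\pi\gamma^2}\Big)=O(R\log^4d),
\]
with constants independent of $\ell$.

\medskip\noindent\textbf{Step 4: Conclusion.}
In the linear and mixed cases there are at most $2\log d$ steps. They all succeed with probability at least $1-\delta/2$, and they use $O(R\log^5d)$ samples on average. Stop the algorithm if it reads more than $2/\delta$ times this expectation. By Markov's inequality, this happens with probability at most $\delta/2$. Since $2p+1\ge5$, the sample bound follows. Each sample costs $O(d)$ operations.\qed

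\section{Block tensor unfolding}\label{app:unfold}

\subsection{A covariance bound}

We use the following result of Tikhomirov \cite[Corollary~2]{Tik18}. Let $\bU\in\R^N$ be centered and isotropic, with $\E\ip\bU\bu^8\le B$ for all unit vectors $\bu$. Let $\widehat\Sigma(\bU)=\frac1n\sum_i\bU_i\bU_i^\top$ be formed from $n\ge2N$ independent copies. Then, with probability at least $1-1/N$,
\begin{equation}\label{eq:tik}
\|\widehat\Sigma(\bU)-\E\bU\bU^\top\|_\op\le C\Big(\sqrt{\frac Nn}+\frac1n\max_i\|\bU_i\|^2\Big),
\end{equation}
where $C$ depends only on $B$.

\begin{lemma}\label{lem:cov}
Let $\bU\in\R^N$ be any random vector with $\E\ip\bU\bu^8\le1$ for all unit vectors $\bu$, and let $n\ge2N$. Then \eqref{eq:tik} holds with a universal constant, with probability at least $1-3/N$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E\bU\bU^\top\preceq\bI$ and $\bB=(\bI-\Sigma)^{1/2}$. Draw an independent uniform sign $s$ and an independent uniform $\bx\in\{\pm1\}^N$. The vectors $\bx$ and $\bU^\pm=s\bU\pm\bB\bx$ are centered and isotropic, with bounded eighth moments. They satisfy $\|\bU^\pm\|^2\le2\|\bU\|^2+2N$ and
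\[
\widehat\Sigma(\bU)=\tfrac12\widehat\Sigma(\bU^+)+\tfrac12\widehat\Sigma(\bU^-)-\bB\,\widehat\Sigma(\bx)\,\bB .
\]
Apply \eqref{eq:tik} to each of the three vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

Constants $c,C$ here depend on $\ell$ and $\delta$, and in Step~5 also on $\eps$. All $o(1)$ terms are uniform in the link. Let $\cE$ be either set from Lemma~\ref{lem:select}.

\medskip\noindent\textbf{Step 1: The blocks.}
Put $d_0=\lfloor d/\ell\rfloor$. Permute the coordinates at random and arrange the first $\ell d_0$ of them as a $d_0\times\ell$ matrix. Multiply it on the right by a Haar orthogonal $\ell\times\ell$ matrix, and let $\bz^{(j)}$ be the $j$-th column. The same map is applied to every sample, at cost $O(\ell d)$ each. The columns are disjoint blocks of coordinates in an orthonormal basis.

The discarded coordinates of $\bw_*$ have expected squared norm at most $\ell/d$. So, with probability $1-o(1)$, the matrix formed from $\bw_*$ has a singular value at least $(2\ell)^{-1/2}$. Each column of the Haar matrix is uniform on $\S^{\ell-1}$. Projecting it on the corresponding right singular vector shows that $\min_j\|\bw_*^{(j)}\|\ge c$ with probability at least $1-\delta/8$. Fix a basis with this property.

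The entries of $\bX\bX'^\top$ are multilinear monomials of degree $\ell$. By \eqref{eq:retained} and $n_{d,\ell}\le d^\ell$,
\[
\E_\cE[\bX\bX'^\top]=\theta\,\bu\bu'^\top,\qquad|\theta|\ge c|\gamma|,
\]
where $\bu$ and $\bu'$ are the unit vectors along $\bigotimes_{j\le a}\bw_*^{(j)}$ and $\bigotimes_{j>a}\bw_*^{(j)}$.

Under $\tau_d$, distinct multilinear monomials of degree $k$ are orthogonal, with second moment $1/(d(d+2)\cdots(d+2k-2))\le d^{-k}$. By \eqref{eq:retained}, every unit marginal of $\bX$ or $\bX'$ therefore has $L^{8\ell}$ norm at most
\[
\Lambda_0:=e\,(8\ell+\log(1/\pi))^{\ell/2}
\]
under $\E_\cE$. Also $\|\bX\|^2\le d^a$, $\|\bX'\|^2\le d^b$ and $|\gamma|\le\Lambda_0$. Take
\[
n=\lceil C_0\Lambda_0^4\,d^{\ell/2}/\gamma^2\rceil\ge4d^{\ell/2},
\]
with $C_0$ a large constant, and write $\bN_j=\bA_j-\theta\bu\bu'^\top$.

\medskip\noindent\textbf{Step 2: The norm of $\bA_2$.}
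We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:A2}
\|\bA_2\|_\op\le|\theta|+C\Lambda_0^2\sqrt{d^b/n}.
\end{equation}
If $n\ge4d^b$, apply Lemma~\ref{lem:cov} to $(\bX,\bX')/(2\Lambda_0)$ and take the off-diagonal block.

If $n<4d^b$, use $\|\bA_2\|_\op^2\le\|\widehat\Sigma(\bX)\|_\op\|\widehat\Sigma(\bX')\|_\op$. By Lemma~\ref{lem:cov}, the first factor is at most $C\Lambda_0^2$. For the second, extend the batch to $4d^b$ independent copies, in the analysis only. This can only increase $\|\sum_i\bX_i'\bX_i'^\top\|_\op$, and Lemma~\ref{lem:cov} bounds the extended sum by $C\Lambda_0^2d^b$. This proves \eqref{eq:A2}.

\medskip\noindent\textbf{Step 3: The noise against a fixed matrix.}
Let $\bB$ be a fixed $d_0^a\times d_0^b$ matrix with $\|\bB\|_\op\le1$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:NB}
\|\bN_j\bB^\top\|_\op\le C\Lambda_0^2\sqrt{d^a/n}.
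\end{equation}
Apply Lemma~\ref{lem:cov} to $(\bX,\bB\bX')/(2\Lambda_0)$, which has dimension $2d_0^a$. It remains to check that $\max_i\|\bB\bX_i'\|^2\le\Lambda_0^2\sqrt{nd^a}$.

For even $\ell$ this always holds, since $\|\bX'\|^2\le d^a$. For odd $\ell$, Minkowski's inequality gives $\E_\cE\|\bB\bX'\|^{8\ell}\le(\Lambda_0^2d^a)^{4\ell}$. So the bound fails with probability at most $n(d^a/n)^{2\ell}$. This is at most $1/n$, because $d^a=d^{(\ell-1)/2}\le n^{1-1/\ell}$.

\medskip\noindent\textbf{Step 4: Recovery.}
We have
\[
\bA_1\bA_2^\top-\theta^2\bu\bu^\top=\bN_1\bA_2^\top+\theta\,\bu\bu'^\top\bN_2^\top.
\]
Apply \eqref{eq:NB} to the first term, conditionally on the second batch, with $\bB=\bA_2/\|\bA_2\|_\op$. Apply it to the second term with $\bB=\bu\bu'^\top$. Together with \eqref{eq:A2} and $a\le\ell/2$, this gives
\[
\|\bM-\theta^2\bu\bu^\top\|_\op\le C|\theta|\Lambda_0^2\sqrt{\frac{d^a}n}+C\Lambda_0^4\frac{d^{\ell/2}}n\le\frac{\theta^2}{1000}
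\]
with probability $1-o(1)$, once $C_0$ is large.

The power method, run for $C\log d$ iterations from a Gaussian start, then returns a unit vector within $1/100$ of $\pm\bu$ with probability $1-o(1)$. Reshape it as a $d_0\times d_0^{a-1}$ matrix. This matrix is within $1/100$ of a rank-one matrix of norm one, whose left singular vector is $\bw_*^{(1)}/\|\bw_*^{(1)}\|$. A second power iteration finds a unit vector whose inner product with this singular vector is at least $1/2$ in absolute value. Placing it in the first block gives $\bv\in\S^{d-1}$ with $|\ip\bv{\bw_*}|\ge c/2$.

Now apply Lemma~\ref{lem:step} with $u=c^2/4$, $x=x_\delta$ and $\delta'=\delta/16$. This needs $O(\Lambda^\ell d/\gamma^2)=O(n)$ further retained samples and gives overlap at least $1-\delta$. The failure probability so far is at most $\delta/4+o(1)$. By Markov's inequality, all retained samples are found among
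\[
m=Cn/\pi=O\big(\Lambda_0^4\,d^{\ell/2}/(\pi\gamma^2)\big)
\]
samples, except with probability $\delta/2$. The two parts of Lemma~\ref{lem:select} give the two sample bounds.

\medskip\noindent\textbf{Step 5: Runtime.}
The matrices $\bA_j$ are never formed. A product of $\bA_j$ or $\bA_j^\top$ with a vector consists of two operations of the forms
\[
\bx\mapsto(\ip{\bX_i'}{\bx})_{i\le n}\qquad\text{and}\qquad(c_i)_{i\le n}\mapsto\sum_ic_i\bX_i',
\]
one of them with $\bX_i$ in place of $\bX_i'$. Since $a\le b$, it is enough to treat $\bX_i'$.

Put $b_1=\lfloor b/2\rfloor=\lfloor(\ell+1)/4\rfloor$ and $b_2=\lceil b/2\rceil=\lceil\ell/4\rceil$. Write $\bX_i'$ as a tensor product of two vectors of lengths $d_0^{b_1}$ and $d_0^{b_2}$. Let $\bU_1$ and $\bU_2$ be the matrices with these vectors as their $i$-th rows. Reshape $\bx$ as a $d_0^{b_1}\times d_0^{b_2}$ matrix ${\rm mat}(\bx)$. Then $\ip{\bX_i'}{\bx}$ is the inner product of the $i$-th rows of $\bU_1\,{\rm mat}(\bx)$ and $\bU_2$. Likewise, $\sum_ic_i\bX_i'$ is a reshaping of $\bU_1^\top{\rm diag}(c)\,\bU_2$.

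Process the samples in groups of size $\lceil d^{\ell/2}\rceil$. For each group, either operation is one matrix product with dimensions at most $\lceil d^{\ell/2}\rceil$, $d^{b_1}$ and $d^{b_2}$, in some order. The exponent $\omega(\cdot,\cdot,\cdot)$ is symmetric and is the same over $\R$ and $\mathbb C$ \cite{BCS97}. So each product costs $O(d^{\omega_\ell+\eps/2})$. The remaining work per group is $O(d^{\ell/2+b_2})$, and $\omega_\ell\ge\ell/2+b_2\ge\ell/2+1$. There are $O(n/d^{\ell/2})$ groups and $O(\log d)$ iterations. All other steps cost $O(md\log d)$. The total is $O(m\,d^{\omega_\ell-\ell/2+\eps})$.\qed

\subsection{Proof of Proposition~\ref{prop:omega}}

For $\ell\ge3$ we have $1\le b_1\le b_2\le\ell/2$. Cutting the product into square products of side $d^{b_1}$ gives
\[
\omega_\ell\le\frac\ell2+b-\big(3-\omega(1,1,1)\big)b_1\le\ell+\frac12-0.62 .
\]
Cutting only the side of length $d^{b_2}$ into pieces of length $d^{b_1}$ gives
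\[
\omega_\ell\le b_2-b_1+b_1\,\omega\Big(1,\frac\ell{2b_1},1\Big)\le\frac\ell2+b_2+\frac{b_1^2}{2\ell}.
\]
For $\ell\equiv0,1,2,3\pmod4$, the right side exceeds $25\ell/32$ by at most $0$, $3/4$, $1/2$ and $1/3$ respectively. It equals $8/3$ for $\ell=3$ and $25/8$ for $\ell=4$. For $\ell\ge5$ we have $25\ell/32+3/4<\ell-1/3$.\qed

\end{document}
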